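# Rigidity of Granger noncausality for subsampled continuous-time processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling can make a process $X$ appear to Granger-cause a process $Y$ when, in continuous time, it does not. Barnett and Seth asked for the precise conditions under which this happens, and suggested that it cannot happen for bivariate continuous-time vector autoregressive (CTVAR) processes. We show that freedom from spurious causality is a rigid property.

Suppose that $Y$ is scalar, and that it is a finite-memory CTVAR, or has a rational spectrum, or is read together with $X$ from a stable linear network with finitely many point delays and any number of hidden nodes. Then spurious causality is absent at all sampling intervals if and only if $Y$ is an Ornstein–Uhlenbeck process, or $X$ is an instantaneous multiple of $Y$ plus a process uncorrelated with $Y$. For a vector CTVAR $Y$ in which every direction excites infinitely many modes, only the second possibility remains.

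For fully observed point-delay CTVARs of any dimension we prove more. Suppose that the zero-lag matrix has real eigenvalues, and that delayed feedback within $Y$ leaves no eigenvalue of its transformed kernel constant. Then, outside the instantaneous case, spurious causality occurs at *every* sampling interval.

## 1 Introduction

Granger causality (GC) is usually computed from regular samples of a process that evolves in continuous time. It has been known since Sims (1971) that the samples may show feedback which the underlying process lacks. It is also known that this does not always happen: noncausality between the two blocks of a vector Ornstein–Uhlenbeck (OU) process survives subsampling (Comte and Renault, 1996).

Barnett and Seth (2017) introduced distributed-lag CTVAR processes to represent neural propagation delays, and solved a minimal bivariate example. They found no spurious causality at any sampling interval. They suggested that the same might hold for all bivariate CTVARs, and placed the conditions for spurious causality first on their list of open problems.

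Counterexamples alone cannot settle that problem, and neither can expansions to a fixed order in the sampling interval, since their coefficients may cancel. One wants to know which systems are free of the artefact, and whether the others can be freed from it by a well-chosen sampling rate. We answer both questions for broad classes of processes.

### 1.1 Contributions of this study

Call a sampling interval *safe* if it produces no spurious causality from $X$ to $Y$. There are two elementary reasons for all intervals to be safe: $Y$ may be an OU process, or $X$ may depend on $Y$ only instantaneously.

Theorem 1 shows that there is no other reason when $Y$ is scalar and is a finite-memory CTVAR, or has a rational spectrum, or is read together with $X$ from a point-delay network. In the first two cases no model for $X$ is assumed. Theorem 2 treats vector processes $Y$ with meromorphic spectrum and infinitely many modes in every direction.

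Theorem 3 concerns fully observed point-delay systems satisfying the two eigenvalue conditions in the abstract. For these, a single safe interval already forces the instantaneous case. In particular, a bivariate point-delay CTVAR has spurious causality either at every interval or at none.

Our classification does not cover all vector processes $Y$. Section 5.3 describes what is left.

### 1.2 Organisation

Section 2 sets out the models and the criterion for noncausality. Section 3 proves Theorems 1 and 2. Section 4 proves Theorem 3 and applies it to the minimal CTVAR, and Section 5 discusses the results. The facts we need about characteristic roots are proved in the Appendices.

### 1.3 Notation and conventions

Processes are real, zero-mean and jointly wide-sense stationary, and prediction is linear. We write

$$\Gamma(t)=\mathbb E[Y(t)Y(0)^{\mathsf T}],\qquad \gamma(t)=\mathbb E[Y(t)X(0)^{\mathsf T}].$$

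The *transform* of $g$ is $G(\zeta)=\int g(t)e^{-\zeta t}dt$. The transforms of $\Gamma$ and $\gamma$ are $S$ and $S_{yx}$. We set $G^\dagger(\zeta)=G(-\zeta)^{\mathsf T}$, and write $\mathbb C_-$ for the open left half-plane.

For a sampling interval $\Delta$, put $\Omega=2\pi/\Delta$ and define the *fold*

$$[G]_\Delta(\zeta)=\sum_{k\in\mathbb Z}G(\zeta+ik\Omega).$$

Suppose that $g$ is continuous and that, in some vertical strip, $g(t)e^{-\zeta t}$ decays exponentially and $G=O(|\zeta|^{-2})$. In that strip Poisson summation gives

$$[G]_\Delta(\zeta)=\Delta\sum_{k}g(k\Delta)e^{-k\Delta\zeta}.\tag{1}$$

An *exponential polynomial* is a finite sum of terms $ct^je^{\lambda t}$.

## 2 Continuous-time processes and noncausality under subsampling

### 2.1 CTVAR and modal processes

By a CTVAR we mean the stationary solution of

$$dZ(t)=\int_{[0,\tau]}A(du)\,Z(t-u)\,dt+dW(t),$$

where $A$ is a finite matrix-valued measure, $\tau<\infty$, and the Wiener process $W$ has positive-definite intensity $\Sigma$. Put

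$$\hat A(\zeta)=\int e^{-\zeta u}A(du),\qquad \chi(\zeta)=\det(\zeta I-\hat A(\zeta)).$$

We assume stability: all zeros of $\chi$ lie in $\mathbb C_-$. The spectrum of $Z$ is

$$(\zeta I-\hat A)^{-1}\,\Sigma\,(-\zeta I-\hat A^\dagger)^{-1}.\tag{2}$$

The CTVAR is *point-lag* if $\hat A(\zeta)=A_0+\sum_{j=1}^pA_je^{-\tau_j\zeta}$ with all $\tau_j>0$. No arithmetic condition is placed on the delays.

If $Z=(X,Y)$, then $X$ fails to Granger-cause $Y$ at all horizons exactly when $A_{yx}=0$ (Comte and Renault, 1996; Barnett and Seth, 2017). In that case $Y$ is itself a CTVAR.

We call a mean-square continuous process $Y$ *modal* if:

1. $S$ extends meromorphically to $\mathbb C$, with no pole on the imaginary axis;
2. in each vertical strip, $S$ has finitely many poles and is $O(|\zeta|^{-2})$ at infinity;
3. $S(i\omega)$ is positive-definite for all but finitely many real $\omega$.

The poles in $\mathbb C_-$ are the *modes*. A contour shift shows that $\Gamma$ decays exponentially.

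Since $\hat A$ is bounded in vertical strips, any read-out $Y=LZ$ of a CTVAR, with $L$ of full row rank, is modal. So is any process with a full-rank rational spectrum.

### 2.2 Safe sampling intervals

From now on $Y$ is modal, and $X$ does not Granger-cause $Y$ in continuous time. The interval $\Delta$ is *safe* if the Geweke measure $\mathcal F_{X(\Delta)\to Y(\Delta)}$ vanishes. Equivalently, past samples of $X$ do not improve the prediction of the next sample of $Y$ from past samples of $Y$.

Let $\xi$ be a component of $X(0)$, and use $\gamma$ for the corresponding column. Let $\xi_\Delta$ be the projection of $\xi$ on the closed span of all samples $Y(k\Delta)$. The fold $[S]_\Delta$ is continuous and positive-definite on the imaginary axis, so there are unique square-summable coefficients with

$$\xi_\Delta=\sum_{j\in\mathbb Z}\beta_j(\Delta)^{\mathsf T}Y(-j\Delta),\qquad \gamma(k\Delta)=\sum_j\Gamma((k+j)\Delta)\,\beta_j(\Delta).\tag{3}$$

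The interval is safe exactly when each such $\xi$ is orthogonal to the future innovations of the sampled $Y$. This gives the criterion of Sims (1972):

$$\Delta\text{ is safe}\iff\beta_j(\Delta)=0\ \text{ for all }j<0\text{ and all components }\xi.$$

For a safe interval, the function

$$B_\Delta(\zeta)=\sum_{j\ge0}\beta_j(\Delta)e^{j\Delta\zeta}$$

is holomorphic in $\mathbb C_-$.

We say that the coupling is *instantaneous* if $X(t)=CY(t)+N(t)$, with $C$ constant and $N$ uncorrelated with $Y$ at all lags. Then only $\beta_0$ can be nonzero, so every interval is safe.

Every interval is also safe if $Y$ is OU, which in the scalar case means $\Gamma(t)=\Gamma(0)e^{-b|t|}$. Indeed, $Y(\Delta)-e^{-b\Delta}Y(0)$ is then the continuous-time prediction error, and is orthogonal to the whole joint past.

## 3 Noncausality at all sampling intervals

**Theorem 1.** *Let $Y$ be scalar, and suppose that $X$ does not Granger-cause $Y$ in continuous time. Assume one of the following:*

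- *(a) $Y$ is a CTVAR;*
- *(b) $Y$ has a nonzero rational spectrum;*
- *(c) $X=L_xZ$ and $Y=L_yZ$ for a point-lag CTVAR $Z$ of any dimension, with $L_y\ne0$.*

*Then every $\Delta>0$ is safe if and only if $Y$ is OU or the coupling is instantaneous.*

Call an $n$-dimensional modal process *recurrent* if $S(\zeta)v$ has infinitely many poles in $\mathbb C_-$ for every nonzero $v\in\mathbb C^n$.

**Theorem 2.** *Let $Y$ be a recurrent modal process of any dimension, and let $X$ be jointly stationary with it. Then every $\Delta>0$ is safe if and only if the coupling is instantaneous.*

Sufficient conditions for recurrence are given in Sections 3.2 and 4.1.

The "if" statements were proved in Section 2.2. For the converses, assume that every interval is safe, and fix a component $\xi$. Subtracting its projection on $Y(0)$ changes only $\beta_0$, so we may assume

$$\gamma(0)=0.$$

We must show that $\gamma\equiv0$, unless $Y$ is OU. Since $\gamma$ is bounded and continuous, we may discard countably many intervals when doing so.

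### 3.1 Downsampling cancels every mode

Call $\Delta$ *nonresonant* if no two distinct modes differ by a rational multiple of $i\Omega$. All but countably many intervals are nonresonant.

**Lemma 1.** *Under the above assumptions, $SB_\Delta$ is holomorphic in $\mathbb C_-$ for every nonresonant $\Delta$.*

*Proof.* For an integer $m\ge1$, put $g(t)=\mathbb E[Y(t)(\xi_\Delta-\xi_{m\Delta})]$. Both intervals are safe, so $g$ is bounded and decays exponentially as $t\to+\infty$. In a thin strip to the left of the imaginary axis, its transform is $S(B_\Delta-B_{m\Delta})$.

By (3), $g$ vanishes on $m\Delta\mathbb Z$. Equation (1) and analytic continuation therefore give

$$[S(B_\Delta-B_{m\Delta})]_{m\Delta}=0\quad\text{in }\mathbb C_-.$$

By nonresonance, at most one term of this fold can be singular at a given point. Hence $S(B_\Delta-B_{m\Delta})$ is holomorphic in $\mathbb C_-$.

The covariance matrix of $(Y(k\Delta))_{k\in\mathbb Z}$ is bounded and boundedly invertible on $\ell^2$. In particular, $\sum_k|\gamma(k\Delta)|^2<\infty$. The covariance matrix for the interval $m\Delta$ is a principal submatrix, so its inverse is bounded uniformly in $m$. Since $\gamma(0)=0$,

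$$\sum_j|\beta_j(m\Delta)|^2\le C\sum_{k\ne0}|\gamma(km\Delta)|^2\longrightarrow0\qquad(m\to\infty).$$

Thus $B_{m\Delta}\to0$ locally uniformly in $\mathbb C_-$. On a small circle around any mode, $SB_\Delta$ is a uniform limit of functions holomorphic inside the circle, so its principal part vanishes. ∎

### 3.2 Infinitely many modes

**Lemma 2.** *Let $Y$ be recurrent. For all $\Delta$ outside a countable set, the following holds. If $B=\sum_{j\ge0}\beta_je^{j\Delta\zeta}$ converges in $\mathbb C_-$ and $SB$ is holomorphic there, then $B=0$.*

*Proof.* Let $V\subseteq\mathbb C^n$ be a nonzero subspace. We find a proper subspace $V'\subset V$, independent of $\Delta$, with this property: outside a countable set of intervals, any such $B$ with values in $V$ has values in $V'$. At most $n$ applications then prove the lemma.

The restriction $S|_V$ has poles $\lambda_m$ with $\operatorname{Re}\lambda_m\to-\infty$. Let $r_m$ be a nonzero row of the leading Laurent coefficient at $\lambda_m$, regarded as a functional on $V$. Holomorphy of $SB$ gives

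$$r_m(B(\lambda_m))=0.\tag{4}$$

After passing to a subsequence, there are a basis $v_1,\dots,v_d$ of $V$ and an index $p\ge1$ such that:

- $r_m(v_i)\ne0$ for $i\le p$, and $r_m(v_i)=0$ for $i>p$;
- $r_m(v_j)/r_m(v_i)\to0$ for $i<j\le p$.

To construct the basis, normalise the $r_m$, take a subsequential limit $r\neq0$, and choose $v_1\notin\ker r$. Repeat inside $\ker r$. Stop when infinitely many $r_m$ vanish on the current subspace, retain those $m$, and complete the basis within that subspace.

Passing to a further subsequence, we may assume that the limits

$$\kappa_{ij}=\lim_m\frac{\log|r_m(v_j)/r_m(v_i)|}{\operatorname{Re}\lambda_m}\in[0,\infty]$$

exist for $i<j\le p$. None of these choices involves $\Delta$.

Write $B=\sum_iB_iv_i$. As $\operatorname{Re}\zeta\to-\infty$, each nonzero $B_i$ is asymptotic to $c_ie^{k_i\Delta\zeta}$, with $c_i\neq0$ and $k_i$ an integer.

Suppose that some $B_i$ with $i\le p$ is nonzero. Since the sum (4) vanishes, two of its nonzero terms have comparable moduli for infinitely many $m$. If their indices are $i<j$, then along these $m$,

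$$|r_m(v_j)/r_m(v_i)|\asymp e^{(k_i-k_j)\Delta\operatorname{Re}\lambda_m}.$$

The left side tends to zero, so $k_i>k_j$ and $\Delta=\kappa_{ij}/(k_i-k_j)$. Only countably many intervals have this form. For all others, $B$ takes values in $V'=\operatorname{span}\{v_i:i>p\}$. ∎

*Proof of Theorem 2.* Lemmas 1 and 2 give $B_\Delta=0$ for all but countably many $\Delta$. By (3), $\gamma(\pm\Delta)=0$ for those intervals, so $\gamma\equiv0$. ∎

*Proof of Theorem 1(a).* Here $S=\Sigma/(\chi\chi^\dagger)$, with $\chi$ entire of exponential type. If $\chi$ has infinitely many zeros, Theorem 2 applies.

Otherwise Hadamard's theorem gives $\chi(\zeta)=q(\zeta)e^{c\zeta}$ with $q$ a polynomial. Since $\chi(\zeta)/\zeta\to1$ at infinity in the closed right half-plane, $c=0$ and $\deg q=1$. Thus $Y$ is OU. ∎

**A criterion for recurrence.** A vector CTVAR is recurrent whenever its kernel has an invertible atom at the maximal lag $\tau>0$, whatever the rest of the kernel.

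To see this, note that $x(t)=\Gamma(t)v$ solves $\dot x(t)=\int A(du)x(t-u)$ for $t>0$. Suppose that $Sv$ has finitely many poles in $\mathbb C_-$. Contour shifts give an exponential polynomial $e$ such that $x-e$ decays faster than every exponential. It follows that $e$ solves the same equation.

A solution with such decay vanishes after a finite time (Henry, 1970). The invertible atom gives backward uniqueness, so $x=e$ on $[-\tau,\infty)$. But $\dot x$ jumps by $-\Sigma v$ at zero. Hence $v=0$.

### 3.3 Rational spectra

In this subsection and the next, $Y$ is scalar with finitely many modes. Let $e(t)$ be the sum of the residues of $S(\zeta)e^{\zeta t}$ in $\mathbb C_-$. Taking residues of $SB_\Delta e^{\zeta t}$ and using Lemma 1, we obtain

$$\sum_{j\ge0}e(t+j\Delta)\beta_j(\Delta)=0\qquad(t\in\mathbb R)\tag{5}$$

for every nonresonant $\Delta$.

*Proof of Theorem 1(b).* For rational $S$ we have $\Gamma=e$ on $[0,\infty)$. Let $d\geq1$ be the number of modes, counted with multiplicity. If $d=1$, then $Y$ is OU, so assume $d\ge2$.

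By (3) and (5), $\gamma$ vanishes on $[0,\infty)$. Put $w=e^{\Delta\zeta}$, and let $s(w)$ be the rational continuation of $\sum_k\Gamma(k\Delta)w^k$. In the unit disc, (3) becomes

$$\sum_{k\ge1}\gamma(-k\Delta)w^k=s(w)\sum_{j\ge0}\beta_jw^j.\tag{6}$$

For an exponential polynomial $e$, the series $\sum_{k\ge1}e(k\Delta)w^{-k}$ and $-\sum_{k\ge0}e(-k\Delta)w^k$ represent the same rational function. Near the origin, therefore,

$$s(w)=\sum_{k\ge1}\,[e(k\Delta)-e(-k\Delta)]\,w^k.$$

All exponents of $e$ lie in $\mathbb C_-$, so $e$ is not even. The zero of $s$ at the origin is thus simple for all but countably many $\Delta$.

For nonresonant $\Delta$, the function $s$ has exactly $d$ poles in the disc and is positive on the unit circle. By the argument principle it has $d$ zeros in the disc. Hence, outside a countable set of intervals, it has a zero $w_\Delta$ with $0<|w_\Delta|<1$. Substituting in (6) gives

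$$\gamma(-\Delta)=-\sum_{k\ge2}\gamma(-k\Delta)\,w_\Delta^{\,k-1}.\tag{7}$$

As $\Delta\to\infty$, $s\to\Gamma(0)$ uniformly on $\frac14\le|w|\le1$, so eventually $|w_\Delta|<\frac14$. Put $M(T)=\sup_{t\ge T}|\gamma(-t)|$. For large $T$, equation (7) and continuity give $M(T)\le M(T)/3$, so $M(T)=0$.

Finally, if $M(T)=0$, then (7) gives $M(T/2)=0$. Iterating, $\gamma\equiv0$. ∎

If the joint spectrum is rational, each $\beta_j(\Delta)$ is real-analytic on $(0,\infty)$. Outside the two exceptional cases, the safe intervals therefore form a discrete subset of $(0,\infty)$.

### 3.4 Finitely many modes with delays

The remaining case arises, for example, when delays occur only on feedforward paths. By a *spline* we mean a continuous function that vanishes for large positive $t$, and is an exponential polynomial on each interval complementary to a locally finite set.

*Proof of Theorem 1(c).* By the preceding results, we may assume that $S$ has finitely many modes and is not rational.

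Choose a nonresonant $\Delta$ such that, in addition, no two poles of $S_{yx}$ differ by a nonzero multiple of $i\Omega$. Equation (3) gives $[S_{yx}]_\Delta=[SB_\Delta]_\Delta$. Lemma 1 then shows that $S_{yx}$ has no pole in $\mathbb C_-$.

By Lemma A3, both $\gamma$ and $D=\Gamma-e$ are splines. Let $L$ be the right endpoint of the support of $D$. We have $L>0$, since otherwise $S$ would be rational.

Subtracting (5) from (3) gives

$$\gamma(k\Delta)=\sum_{j\ge0}D((k+j)\Delta)\,\beta_j(\Delta).\tag{8}$$

The $\beta_j(\Delta)$ are Fourier coefficients of a quotient of sampled spectra, and so are continuous in $\Delta$. The sum in (8) is finite, so the identity extends to every $\Delta>0$.

*Claim.* If a nonzero spline $\gamma$ satisfies (8) with continuous coefficients, then the right endpoint $L'$ of its support equals $L$.

A nonzero spline has no zeros immediately to the left of that endpoint. For small $\Delta$, the last nonzero samples of $D$ and $\gamma$ therefore have indices $\lceil L/\Delta\rceil-1$ and $\lceil L'/\Delta\rceil-1$. By (8), the first nonzero $\beta_j$ has index

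$$J(\Delta)=\lceil L/\Delta\rceil-\lceil L'/\Delta\rceil .$$

Since $J\ge0$, we have $L'\le L$.

By continuity of the coefficients, $J(\Delta)\le J(\Delta_0)$ for $\Delta$ near any small $\Delta_0$. Take $\Delta_0=L/m$ and decrease $\Delta$ slightly. The first ceiling increases by one, so the second must increase too. This requires $mL'/L$ to be a positive integer. As that holds for all large $m$, the ratio $L'/L$ is a positive integer, and $L'=L$. The claim is proved.

Suppose now that $\gamma\not\equiv0$. For small $\Delta$, equation (8) gives

$$\beta_0(\Delta)=\gamma(t)/D(t),\qquad t=(\lceil L/\Delta\rceil-1)\Delta .$$

As $\Delta\uparrow L/m$ we have $t\uparrow L$, whereas at $\Delta=L/m$ we have $t=L-L/m$. By continuity of $\beta_0$, the limit $c=\lim_{t\uparrow L}\gamma(t)/D(t)$ exists, and $\gamma-cD$ vanishes at $L-L/m$ for all large $m$. Being a spline, it vanishes near $L$.

But $\gamma-cD$ satisfies (8) with $\beta_0$ replaced by $\beta_0-c$, so the claim forces $\gamma=cD$. For small $\Delta$ it follows that $\beta_0=c$ and all other coefficients vanish. Then (3) gives $0=\gamma(0)=c\Gamma(0)$. Hence $\gamma\equiv0$, a contradiction. ∎

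## 4 Spurious causality at every sampling interval

**Theorem 3.** *Let $(X,Y)$ be a point-lag CTVAR of any dimensions, with $A_{yx}=0$. Fix $\Delta>0$ and assume:*

- *(i) no complex number is an eigenvalue of $\hat A_{yy}(\zeta)$ for all $\zeta$;*
- *(ii) no two eigenvalues of $A_0$ differ by a nonzero integer multiple of $2\pi i/\Delta$.*

*Then $\Delta$ is safe if and only if the coupling is instantaneous. Explicitly, with $C=\Sigma_{xy}\Sigma_{yy}^{-1}$,*

$$\mathcal F_{X(\Delta)\to Y(\Delta)}=0\iff \hat A_{xy}+\hat A_{xx}C-C\hat A_{yy}\equiv0.\tag{9}$$

If $\Sigma_{xy}=0$, the theorem says that the samples show causality from $X$ to $Y$ exactly when the underlying process has causality from $Y$ to $X$.

Condition (ii) holds for every $\Delta$ when $A_0$ has real eigenvalues. This includes every network in which all connections between distinct nodes have positive delay.

For scalar $Y$, condition (i) says only that $Y$ has some delayed self-feedback. For vector $Y$, suppose that the zero-lag block is $-\operatorname{diag}(a_i)$ with distinct $a_i$, and that each node lies on a directed cycle of delayed links. Then (i) holds for all link weights outside a proper algebraic set, whatever the delays. Indeed, letting $\zeta\to+\infty$ shows that a constant eigenvalue must be some $-a_i$. But $\det(-a_iI-\hat A_{yy}(0))$ is a nonzero polynomial in the weights, as one sees by retaining a single cycle through $i$.

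### 4.1 An algebraic decomposition of the spectrum

Let $\mathcal E$ be the ring of finite sums $\sum c_\nu e^{-\nu\zeta}$ with real exponents, and let $K$ be its field of fractions. Call a field $\mathcal D\supseteq K$ of meromorphic functions on $\mathbb C$ *admissible* if each nonzero $h\in\mathcal D$ satisfies

$$h(\zeta)=ce^{-\nu\zeta}\bigl(1+O(e^{\delta\operatorname{Re}\zeta})\bigr)\qquad(\operatorname{Re}\zeta\to-\infty)\tag{10}$$

for some $c\ne0$, $\nu\in\mathbb R$ and $\delta>0$.

The field $K$ is admissible. It remains so after adjoining meromorphic functions that are power series in $e^{\Delta\zeta}$ on $\mathbb C_-$. The reason is that each element of the resulting ring is an absolutely convergent exponential series, with exponents in finitely many one-sided arithmetic progressions. It therefore has a leading term unless it is zero.

Let $z$ be an indeterminate. For $G\in\mathcal D(z)$, write $G(\zeta)$ for the function obtained by putting $z=\zeta$. By (10), a nonzero polynomial gives a nonzero function, so this is well defined. We regard $\chi=\det(zI-\hat A)$ as an element of $K[z]$, and extend $\dagger$ to $K(z)$ by $z\mapsto-z$.

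A monic factor of $\chi$ is called *delayed* if one of its coefficients is nonconstant. Condition (i) says that every irreducible factor of $\chi_y=\det(zI-\hat A_{yy})$ is delayed.

The next lemma, proved in Appendix B, says that the poles of a delayed factor cannot all be cancelled by aliasing.

**Lemma 3.** *Assume (ii), and let $\mathcal D$ be admissible and $G\in\mathcal D(z)$. Suppose that, in some left half-plane, $G(\zeta)$ has poles only at zeros of $\chi(\zeta)$, and its fold converges locally uniformly as a series of meromorphic functions, with sum zero. Then no irreducible delayed factor of $\chi$ over $\mathcal D$ divides the reduced denominator of $G$.*

The polynomials $\chi$ and $\chi^\dagger$ are coprime. Otherwise Lemma A1 would give a common zero of $\chi(\zeta)$ and $\chi(-\zeta)$, contrary to stability. The Lyapunov equation

$$\hat AP+P\hat A^\dagger=-\Sigma\tag{11}$$

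therefore has a unique solution over $K$, and $P=P^\dagger$. The joint spectrum (2) is obtained by putting $z=\zeta$ in

$$\mathbf S=(zI-\hat A)^{-1}P+P(-zI-\hat A^\dagger)^{-1}.\tag{12}$$

The block $P_{yy}$ is invertible over $K$. Indeed, since $A_{yx}=0$,

$$\hat A_{yy}P_{yy}+P_{yy}\hat A_{yy}^\dagger=-\Sigma_{yy}.\tag{13}$$

At a generic point of the imaginary axis, $P_{yy}$ is Hermitian. A null vector $v$ would give $v^*\Sigma_{yy}v=0$, so there is none.

It follows in passing that (i) implies recurrence of $Y$. If $Sv$ has finitely many poles in $\mathbb C_-$, then Lemmas A1 and A2, together with (12), make $(zI-\hat A_{yy})^{-1}P_{yy}v$ a polynomial. It is strictly proper, so it vanishes, and $v=0$.

### 4.2 Proof of Theorem 3

Replace $X$ by $X-CY$. This preserves safety and both hypotheses. It makes $\Sigma_{xy}=0$, and replaces $\hat A_{xy}$ by the expression in (9).

If the new $\hat A_{xy}$ is zero, the two blocks are independent, so the original coupling is instantaneous and $\Delta$ is safe. It remains to assume that $\Delta$ is safe and deduce $\hat A_{xy}=0$.

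*Step 1: identifying the regression filter.* By (3), the matrix of regression filters is

$$B=[S]_\Delta^{-1}[S_{yx}]_\Delta .$$

It is meromorphic on $\mathbb C$ and $i\Omega$-periodic. By safety it is a power series in $e^{\Delta\zeta}$ on $\mathbb C_-$, so its entries generate an admissible field $\mathcal D$ over $K$. Put

$$U=\begin{pmatrix}I\\-B\end{pmatrix},\qquad G=\mathbf S_{y\cdot}\,U,$$

where the subscript selects the $y$-rows. Periodicity of $B$ gives $[G]_\Delta=0$. Lemma 3 applies to each entry, and shows that no irreducible factor of $\chi_y$ occurs in the denominators of $G$.

Write $R_x=(zI-\hat A_{xx})^{-1}$ and $R_y=(zI-\hat A_{yy})^{-1}$. By (12),

$$G=R_y\,(P_{yx}-P_{yy}B)+P_{y\cdot}(-zI-\hat A^\dagger)^{-1}U.$$

The denominators in the second term are coprime to $\chi_y$, and those in the first divide $\chi_y$. The first term is therefore a polynomial in $z$. It is also strictly proper, so it is zero. Thus

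$$B=P_{yy}^{-1}P_{yx},$$

and in particular $B$ has entries in $K$.

*Step 2: the opposite half-plane.* Put $T=B^\dagger$, so that $P_{xy}=TP_{yy}$. Block inversion gives

$$G^\dagger=(I,\,-T)\,(zI-\hat A)^{-1}\begin{pmatrix}T\\I\end{pmatrix}P_{yy}=R_x\,E\,R_y\,P_{yy},$$

where

$$E=\hat A_{xy}+\hat A_{xx}T-T\hat A_{yy}.$$

The fold of $G^\dagger=U^\dagger\mathbf S_{\cdot y}$ also vanishes. The entries of $U^\dagger$ lie in $K$, so they have no poles far to the left, and Lemma 3 applies again. Consequently

$$ER_y=(zI-\hat A_{xx})\,G^\dagger P_{yy}^{-1}$$

has no factor of $\chi_y$ in its denominators. It is a strictly proper polynomial, so $E=0$.

*Step 3: conclusion.* The $xy$-block of (11) is

$$\hat A_{xx}TP_{yy}+\hat A_{xy}P_{yy}+TP_{yy}\hat A_{yy}^\dagger=0.$$

By (13), this reads $EP_{yy}=T\Sigma_{yy}$. Hence $T=0$, and then $\hat A_{xy}=E=0$. ∎

### 4.3 Bivariate processes and the minimal CTVAR

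**Corollary 4.** *For a bivariate point-lag CTVAR with $A_{yx}=0$, either every interval is safe or none is. The first alternative holds exactly when $Y$ has no delayed self-feedback or the coupling is instantaneous.*

*Proof.* The matrix $A_0$ is real and triangular, so (ii) always holds. If $\hat A_{yy}$ is constant, then $Y$ is OU. Otherwise Theorem 3 applies. ∎

Consider the stable system

$$\begin{aligned}dX(t)&=[-aX(t)+cY(t-\tau)]\,dt+dW_x(t),\\ dY(t)&=[-bY(t)+\varepsilon Y(t-\sigma)]\,dt+dW_y(t),\end{aligned}$$

with distinct $a,b>0$, $c\ne0$, $|\varepsilon|<b$, positive delays, unit noise intensities and noise correlation $\rho\in(-1,1)$.

For $\varepsilon=0$ this is the minimal CTVAR of Barnett and Seth (2017), and every interval is safe because $Y$ is OU. For $\varepsilon\ne0$, the expression in (9) is

$$ce^{-\tau\zeta}+\rho\,(b-a-\varepsilon e^{-\sigma\zeta}),$$

which is never identically zero. An arbitrarily weak delayed self-connection therefore produces spurious causality at every sampling interval. This includes intervals that divide both delays exactly.

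Theorem 3 does not extend to arbitrary distributed lags. Let $Y$ be any scalar CTVAR with memory $\tau$, and fix finitely many sampling grids. Choose a nonzero smooth $\varphi$ with compact support in $(-\infty,-\tau)$ that avoids these grids. The transform of $\varphi$, multiplied by $1/S=\chi\chi^\dagger/\Sigma$, is the transform of a smooth $h$ with compact support in $(-\infty,0)$. Put

$$X(t)=\int h(s)Y(t+s)\,ds+N(t),$$

with $N$ an independent OU process. Then $(X,Y)$ is a CTVAR with $\gamma=\varphi$, so the coupling is not instantaneous. Yet on each chosen grid the two sampled processes are independent.

## 5 Discussion

### 5.1 Relationship to previous work

The closest antecedents are Sims (1971) and Geweke (1978). They expressed the sampled lag distribution through folded spectra, and showed that a one-sided continuous lag distribution need not remain one-sided. That representation, the criterion of Sims (1972), and the sufficiency of the Markov property are all classical.

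Comte and Renault (1996) and Florens and Fougère (1996) developed noncausality in continuous time. McCrorie and Chambers (2006) address spurious causality by imposing exact aggregation restrictions in estimation. Solo (2016) and Anderson et al. (2019) analyse the effects of subsampling in discrete time.

What we add is necessity: the lists of exceptions in Theorems 1 and 2 are complete, and under the hypotheses of Theorem 3 there is no exceptional rate.

Several tools are borrowed. Condition (ii) is the familiar non-aliasing condition for delay-free systems (Phillips, 1973), applied here only to the zero-lag matrix. Lemma A1 is a version of the classical asymptotics of root chains (Bellman and Cooke, 1963). Appendix B follows the strategy of Pila and Zannier (2008), which opposes a polynomial lower bound to the counting theorem of Pila and Wilkie (2006).

### 5.2 Implications for causal inference from neurophysiological recordings

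For a scalar driver in the classes of Theorem 1, and outside the instantaneous case, freedom from spurious causality depends on the driver alone. A transmission delay from $Y$ to $X$ is harmless when $Y$ is OU. Any further memory in $Y$, whether from delayed self-feedback or from hidden states, causes the artefact at some rate. Simulations that use OU drivers will therefore miss it.

Under the hypotheses of Theorem 3, changing the sampling rate cannot remove the artefact. A consistent test of discrete-time noncausality will report the reverse connection with probability tending to one as the recording grows. Statistical significance alone is then not evidence of feedback in continuous time.

### 5.3 Limitations and future research directions

1. We have not classified vector drivers that are neither OU nor recurrent. These include general multivariate state-space models and feedforward delay networks. We conjecture that, for jointly observed read-outs of a point-lag network, all intervals are safe only when the non-instantaneous influence on $X$ comes from an OU summand of $Y$ independent of the remainder.
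2. The theorems decide whether spurious GC vanishes. They do not bound its size, which may be very small at high sampling rates.
3. We have treated unconditional GC between two blocks. Conditional GC is not covered by the criterion of Section 2.2.

## Appendix A: Characteristic roots of a point-lag CTVAR

Throughout, $\mathcal D$ is an admissible field.

**Lemma A1.** *Let $f\in\mathcal D[z]$ be a monic factor of $\chi$ of positive degree. Its coefficients are entire, $f(\zeta)$ has a zero, and each such zero is a zero of $\chi(\zeta)$.*

*If $f$ is delayed, there are $\mu,\delta>0$ such that, for all large $H$, $f(\zeta)$ has at least $H^\delta$ zeros with distinct real parts, each real part being $-\mu^{-1}\log H+O(1)$.*

*Proof.* Write $f=z^d+\sum_{j=1}^dh_jz^{d-j}$. Away from a discrete set, the $h_j(\zeta)$ are, up to sign, elementary symmetric functions of some eigenvalues of $\hat A(\zeta)$. They are thus entire and bounded in every right half-plane. The same holds for the cofactor $\chi/f$, so zeros of $f(\zeta)$ are zeros of $\chi(\zeta)$. If $f$ is not delayed, it is an ordinary polynomial and has a zero.

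Suppose that $f$ is delayed. For each nonzero $h_j$, let $c_j,\nu_j$ be the constants in (10). By Liouville's theorem some $\nu_j$ is positive, so $\mu=\max_j\nu_j/j>0$. Set

$$T_m=2\pi m/\mu,\qquad \zeta=\eta+iT_m-\mu^{-1}\log T_m .$$

For some $\kappa>0$, uniformly for bounded $\eta$,

$$\zeta^{-d}f(\zeta)=1+\sum_{j:\,\nu_j=j\mu}c_j\,(-ie^{-\mu\eta})^j+O(m^{-\kappa}).$$

The limit is a nonconstant polynomial in $e^{-\mu\eta}$ with constant term one, so it has a zero $\eta_0$. By Rouché's theorem, for some $0<\kappa'<1$, there are zeros $\lambda_m$ of $f(\zeta)$ with

$$\operatorname{Re}\lambda_m=\operatorname{Re}\eta_0-\mu^{-1}\log T_m+O(m^{-\kappa'}).$$

Take indices in $[H,2H]$ spaced by a sufficiently large multiple of $H^{1-\kappa'}$. Their real parts are distinct, so any $\delta<\kappa'$ will do. ∎

**Lemma A2.** *If a monic factor $f$ of $\chi$ divides the reduced denominator of $G\in\mathcal D(z)$, then every zero of $f(\zeta)$ sufficiently far to the left is a pole of $G(\zeta)$.*

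*Proof.* Write $G=N/(fM)$ and $uN+vf=1$, with $N,M,u,v\in\mathcal D[z]$. By (10), all their coefficients are holomorphic far to the left. There $N(\zeta)$ cannot vanish at a zero of $f(\zeta)$. ∎

**Lemma A3.** *Let $g$ be the cross-covariance of two scalar read-outs of a point-lag CTVAR. Suppose that its transform $G$ has finitely many poles in $\mathbb C_-$, and let $e(t)$ be the sum of the residues of $G(\zeta)e^{\zeta t}$ there. Then $g-e$ is a spline.*

*Proof.* By (2), $G=N/(\chi\chi^\dagger)$ with $N\in\mathcal E[z]$ and $\deg N\le2\deg\chi-2$. Factor $\chi=p\chi_1$ over $K$, where $p$ is monic with constant coefficients and all irreducible factors of $\chi_1$ are delayed. Lemmas A1 and A2 show that $N_1=N/\chi_1$ is a polynomial.

The ring $\mathcal E$ is a directed union of Laurent polynomial rings, and so is integrally closed. The monic factor $\chi_1$ therefore lies in $\mathcal E[z]$, and so does $N_1$.

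Write $\chi^\dagger=q-r$, with $q=\det(-zI-A_0)$. The remainder $r$ has lower degree than $q$, and contains only exponentials $e^{\nu\zeta}$ with $\nu\ge\min_j\tau_j$. Take a line $\operatorname{Re}\zeta=-M$ to the left of all zeros of $pq$, on which $|r/q|\le\frac12$. On this line,

$$G=\sum_{j\ge0}\frac{N_1r^j}{p\,q^{j+1}} .$$

The inversion integral of $G$ along the line equals $g-e$, and may be computed term by term.

Each term is a finite sum of functions $R(\zeta)e^{\nu\zeta}$, where $R=O(|\zeta|^{-2})$ is rational with all its poles to the right of the line. The inverse of such a function vanishes for $t\ge-\nu$, and is an exponential polynomial for $t<-\nu$. The exponents $\nu$ tend to $+\infty$ with $j$, so the resulting sum is locally finite and vanishes for large $t$. ∎

## Appendix B: Counting aliased roots

We use three published results.

**O-minimality** (van den Dries and Miller, 1994). The real field with exponentiation and restricted analytic functions, $\mathbb R_{\mathrm{an,exp}}$, is o-minimal and has analytic cell decomposition. "Definable" refers to this structure.

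**Counting** (Habegger and Pila, 2016, Corollary 7.2). Let $\mathcal Z\subseteq\mathbb R^a\times\mathbb R^b$ be definable, and let $\epsilon>0$. There is a constant $c$ with the following property. Suppose that the points of $\mathcal Z$ whose first component is rational of height at most $H\geq1$ have more than $cH^\epsilon$ distinct second components. Then there is a continuous definable path $[0,1]\to\mathcal Z$ whose first component is semialgebraic and whose second is nonconstant.

**Functional transcendence** (Ax, 1971). If analytic germs $y_1,\dots,y_N$ in one variable are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.

**Lemma B1.** *Assume (ii), and let $\epsilon>0$. Consider the zeros $\lambda$ of $\chi(\zeta)$ such that $|\lambda|\le H$ and $\chi(\lambda+ik\Omega)=0$ for some integer $k$ with $0<|k|\le H$. They have $O(H^\epsilon)$ distinct real parts.*

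*Proof.* The statement is trivial if $\chi$ has constant coefficients. Otherwise, let $\vartheta_1,\dots,\vartheta_r$ be a $\mathbb Z$-basis of the group generated by the delays. Write

$$\chi(\zeta)=Q(\zeta,e^{-\vartheta_1\zeta},\dots,e^{-\vartheta_r\zeta}),$$

where $Q(z,w)$ is monic in $z$ and a Laurent polynomial in $w$. Each monomial $w^m$ of $Q$ with $m\ne0$ satisfies $m\cdot\vartheta>0$. The coefficient of $w^0$ is $\chi_0(z)=\det(zI-A_0)$.

Let $\mathcal K$ be the finite set of real $k$ for which $\chi_0(z)$ and $\chi_0(z+ik\Omega)$ have a common root. By (ii), it contains no nonzero integer.

*A definable set.* Let $\mathcal Z$ consist of the points $(p,q,k;x)\in\mathbb R^{2r+1}\times\mathbb R$, with $k\notin\mathcal K$, for which there is a real $y$ with the following property. On setting

$$\lambda=x+iy,\qquad u_j=-\vartheta_j\lambda+2\pi ip_j,\qquad v_j=-i\vartheta_jk\Omega+2\pi iq_j,$$

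we have $|\operatorname{Im}u_j|\le\pi$ and $|\operatorname{Im}v_j|\le\pi$ for all $j$, and

$$Q(\lambda,e^u)=0=Q(\lambda+ik\Omega,e^{u+v}).\tag{14}$$

Only restricted sines and cosines occur, so $\mathcal Z$ is definable. Each zero counted in the lemma gives a point of $\mathcal Z$ with $x=\operatorname{Re}\lambda$, and with $p,q,k$ integral and of size $O(H)$.

Suppose that the bound fails. The counting theorem gives a path in $\mathcal Z$, with parameter $s$, on which $p,q,k$ are semialgebraic and $x$ is nonconstant. Choose $y(s)$ definably. On some subinterval all these functions are analytic and $x$ is still nonconstant. The functions $p,q,k$ are algebraic over $\mathbb C(s)$.

*The index $k$ is constant along the path.* Choose among the $v_j$ a maximal family that is $\mathbb Q$-linearly independent modulo constants, and let $d\geq0$ be its size. This family remains independent after adjoining $u_1,\dots,u_r$. Indeed, the real part of a relation involves only the functions $-\vartheta_jx(s)$, and the $\vartheta_j$ are rationally independent.

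Put $\mathcal L=\mathbb C(e^u,e^v)$. Its transcendence degree is at most $r+d$. Since $Q$ is monic, (14) makes $\lambda$ and $\lambda+ik\Omega$ algebraic over $\mathcal L$. Hence $k$ is algebraic over $\mathcal L$, and all the $u_j,v_j$ are algebraic over $\mathcal L(s)$.

By Ax's theorem, $\mathcal L(s)$ has transcendence degree at least $r+d+1$. So $\mathcal L$ has transcendence degree exactly $r+d$, and $s$ is transcendental over it.

If $k$ were nonconstant, $s$ would be algebraic over $\mathbb C(k)$, and hence over $\mathcal L$. Therefore $k$ is constant. The same count shows that $e^{u_1},\dots,e^{u_r}$ are algebraically independent over $\mathbb C(e^v)$.

*The contradiction.* The resultant

$$\operatorname{Res}_z\bigl(Q(z,w),\,Q(z+ik\Omega,we^v)\bigr)$$

is a Laurent polynomial in $w$ over $\mathbb C(e^v)$. By (14) it vanishes at $w=e^u$, so it vanishes identically.

A product of nonconstant monomials of $Q$ cannot be constant, since each has $m\cdot\vartheta>0$. The coefficient of $w^0$ in the resultant is therefore $\operatorname{Res}_z(\chi_0(z),\chi_0(z+ik\Omega))$. This is nonzero because $k\notin\mathcal K$, a contradiction. ∎

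*Proof of Lemma 3.* Suppose that an irreducible delayed factor $f$ divides the reduced denominator of $G$. For large $H$, Lemma A1 supplies at least $H^\delta$ zeros of $f(\zeta)$ with distinct real parts $-\mu^{-1}\log H+O(1)$.

Every zero of $\chi$ satisfies

$$|\lambda|\le\|\hat A(\lambda)\|\le Ce^{\tau|\operatorname{Re}\lambda|}.$$

So there is a fixed $C'$ such that all zeros of $\chi$ with these real parts, and all alias indices relating them, are bounded in modulus by $H^{C'}$.

Apply Lemma B1 with $H^{C'}$ in place of $H$, and with $\epsilon<\delta/C'$. For large $H$, one of the supplied zeros $\lambda$ satisfies $\chi(\lambda+ik\Omega)\ne0$ for every nonzero integer $k$. Its real part tends to $-\infty$ with $H$, so by Lemma A2 it is eventually a pole of $G(\zeta)$. Every other term of the fold is regular at $\lambda$. The fold therefore has a pole there, and cannot vanish. ∎
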